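# Learning Bayesian Networks: A Short Derivation of the BDe Metric from Predictive Odds

Claude

*Autonomous unpublished manuscript*

## Abstract

Heckerman, Geiger, and Chickering showed that parameter independence and likelihood equivalence force the prior for a discrete Bayesian network to be Dirichlet and, with parameter modularity, force the score to be the BDe metric. We give a short, self-contained proof. First, we show that observing one instance of the domain cannot change the predictive odds between two other instances. Second, we show that this invariance makes prediction follow Pólya's urn. Finally, we read the metric off the urn. The proof uses no derivatives, Jacobians, or theory of functional equations, and it does not require the prior to have a density.

**Keywords:** Bayesian networks, Dirichlet, likelihood equivalence, parameter independence, Pólya urn

## 1 Introduction

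To score Bayesian-network structures against data, one needs a prior for the parameters of every structure. Dirichlet priors were first used for this purpose because they give a score in closed form [Buntine, 1991, Cooper and Herskovits, 1992]. Heckerman, Geiger, and Chickering (1995), whom we call HGC, found that a few qualitative assumptions leave no other choice. Their main theorem (Theorem 9 of the technical report, whose numbering we follow) says that these assumptions determine the score from one equivalent sample size and the distribution of the next case.

The hard step is to show that the parameters of the joint space are Dirichlet. HGC take this step from Geiger and Heckerman (1995), who solve a functional equation for the prior densities. Later proofs work with moments instead.

In this paper, we work with ratios of moments, which are predictive odds. Arrange the instances of the domain in a table. Parameter independence for one variable ordering implies that the odds within a row are unaffected by cases outside that row. A second ordering gives the same property for columns. But any two cells other than a given cell $c$ can be joined along rows and columns that avoid $c$. So a case in $c$ leaves the odds among all other cells alone, and a few lines of algebra turn this fact into the Dirichlet prediction rule.

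In Section 2, we fix notation. In Section 3, we state the assumptions and review earlier proofs. In Section 4, we prove the theorem without using any result of HGC or any earlier characterization of the Dirichlet distribution.

## 2 Background

Let $\Omega$ be a finite set, whose elements we call *cells*, and let $\theta=(\theta_c)_{c\in\Omega}$ be a random vector of positive numbers that sum to one. For a vector $v$ indexed by cells and a set $A\subseteq\Omega$, we write $v(A)$ for the sum of its entries over $A$. A *count vector* $M$ assigns a nonnegative integer $M_c$ to each cell. We write $e_c$ for the unit vector at $c$, and abbreviate $M+e_c$ to $M+c$. Define

$$\theta^M=\prod_c\theta_c^{M_c},\qquad \mu(M)=E[\theta^M],\qquad P_M(a)=\frac{\mu(M+a)}{\mu(M)},\qquad O_M(a,b)=\frac{P_M(a)}{P_M(b)}$$

All of these quantities are positive, and $P_M(\Omega)=1$. When cases are drawn independently from $\theta$, $\mu(M)$ is the probability of a database with counts $M$. After such a database, $P_M$ is the distribution of the next case, and $O_M(a,b)$ gives the *predictive odds* of $a$ against $b$.

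We say that $\theta$ *obeys the urn rule with weights* $\alpha_c>0$ if the vector $P_M$ is proportional to $\alpha+M$ for every $M$. The following fact is standard.

**Lemma 1** *If $\theta$ obeys the urn rule with weights $\alpha$, then*

$$\mu(M)=\frac{\Gamma(\alpha(\Omega))}{\Gamma(\alpha(\Omega)+M(\Omega))}\prod_c\frac{\Gamma(\alpha_c+M_c)}{\Gamma(\alpha_c)}\tag{1}$$

*and $\theta$ is Dirichlet with exponents $\alpha$, that is, its density is proportional to $\prod_c\theta_c^{\alpha_c-1}$.*

**Proof:** Both sides of Equation 1 equal 1 at $M=0$. Replacing $M$ by $M+c$ multiplies both by $(\alpha_c+M_c)/(\alpha(\Omega)+M(\Omega))$. Hence they agree. The right side gives the moments of the Dirichlet distribution, and a distribution with bounded support is determined by its moments. □

Now consider a domain $U=\{x_1,\ldots,x_n\}$, where $n\ge2$ and $x_i$ has $r_i\ge2$ states. (Section 4.5 explains why $n=1$ must be excluded.) The cells are the instances of $U$. In a network structure $B_s$, let $\Pi_i$ be the parents of $x_i$, and index their instances by $j=1,\ldots,q_i$. The parameter $\theta_{ijk}$ is the probability that $x_i=k$ given $\Pi_i=j$, and $\Theta_{ij}=(\theta_{ij1},\ldots,\theta_{ijr_i})$ is a *parameter set*. The probability $\theta_c$ of a cell is the product of the $n$ parameters that match it. HGC denote the resulting vector $\theta$ by $\Theta_U$.

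A *complete* structure $B_{sc}$ is given by an ordering of the variables, each variable having all of its predecessors as parents. By summing out variables from last to first, we see that the first $t$ factors of $\theta_c$ multiply to $\theta(A)$, where $A$ is the set of cells that agree with $c$ on the first $t$ variables. In particular, the parameters of a complete structure are functions of $\theta$.

## 3 The Dirichlet Assumption: Previous Work

In this section, we restate the assumptions of HGC's theorem and describe how the Dirichlet distribution has been obtained from them. We write $B_s^h$ for the hypothesis that $B_s$ generates the data, and call $B_s$ *possible* if $p(B_s^h)>0$. The background information $\xi$ is left implicit.

**Assumption 1 (Complete Multinomial Sample)** *All parameters are positive. Given $B_s^h$ and the parameters of $B_s$, the cases in the database $D$ are independent, fully observed draws from $\theta$.*

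Thus, if $N_{ijk}$ cases have $x_i=k$ and $\Pi_i=j$, the likelihood is $\prod_{i,j,k}\theta_{ijk}^{N_{ijk}}$.

**Assumption 2 (Parameter Independence)** *For each possible $B_s$, the parameter sets $\Theta_{ij}$ are mutually independent given $B_s^h$.*

**Assumption 3 (Parameter Modularity)** *Possible structures that give $x_i$ the same parents give each $\Theta_{ij}$ the same distribution.*

**Assumption 4 (Likelihood Equivalence)** *Possible structures that encode the same conditional independencies give $\theta$ the same distribution.*

**Assumption 5 (Structure Possibility)** *Every complete structure is possible.*

These are HGC's Assumptions 1 through 3 and 5 through 7, with the two assumptions about sampling merged. HGC also require the parameters to have strictly positive densities.

Complete structures encode no independencies. By Assumptions 4 and 5, they therefore share one distribution for $\theta$. By Assumption 2, this distribution *satisfies parameter independence for every ordering*: the parameter sets computed from $\theta$ for any one ordering are mutually independent. The problem is to identify such a distribution.

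Geiger and Heckerman (1995, 1997) treat two variables. They equate the two factorizations of the density, show that the unknown factors are smooth (see also Járai, 1998), and solve the differential equations that result. HGC extend the conclusion to $n$ variables by clustering variables and computing Jacobians.

The simplest earlier proofs known to us use the method of moments, and need no densities [Bobecka and Wesołowski, 2009, Massam and Wesołowski, 2016]. Related treatments are given by Ramamoorthi and Sangalli (2007), Chang et al. (2010), and Sakowicz and Wesołowski (2014). For a two-way table, the method starts from

$$F(\text{row totals of }M)\prod_uF_u(\text{row }u\text{ of }M)=G(\text{column totals of }M)\prod_vG_v(\text{column }v\text{ of }M)\tag{2}$$

both sides being $\mu(M)$. One determines the form of the solutions of this functional equation, and then identifies the remaining unknown functions using $\sum_c\mu(M+c)=\mu(M)$. This outline is from memory, and we have not checked our argument against those proofs line by line.

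We take from that work the idea of using moments. Our simplification is that Equation 2 never has to be solved. We apply each factorization separately to a ratio, where all but one of the unknown functions cancel, and we combine the results along a path of two steps in the table.

The rest of our argument also has precedents. Lemma 4 is in substance a predictive form of the neutrality characterizations of Darroch and Ratcliff (1971) and Fabius (1973). Deriving the urn rule from a qualitative condition on predictions goes back to Johnson (1932); see Zabell (1982). The ratio $\lambda_M$ that we use is the relevance quotient of Costantini (1979).

## 4 The BDe Metric from Predictive Odds

In this section, we show that the odds are invariant, deduce the urn rule for the joint space, and pass the rule to each parameter set.

### 4.1 Invariant Odds

Consider first two binary variables $x$ and $y$, and suppose we observe the case $xy$. In the structure $x\to y$, this case says nothing about $\theta_{y|\bar x}$, so the odds of $\bar xy$ against $\bar x\bar y$ do not move. In the structure $y\to x$, it says nothing about $\theta_{x|\bar y}$, so the odds of $x\bar y$ against $\bar x\bar y$ do not move. Hence the three unobserved cells keep their proportions. The next two lemmas make the same argument in general.

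**Lemma 2** *Let $\theta$ satisfy parameter independence for some ordering, and let $A$ be the set of cells in which the first $t$ variables of that ordering take prescribed states. Then $O_{M+c}(a,b)=O_M(a,b)$ for all $M$, all $a,b\in A$, and all $c\notin A$.*

**Proof:** Call the parameters in $\Theta_{ij}$ *inner* if $x_i$ is not among the first $t$ variables and $j$ agrees with the prescribed states. Call all other parameters *outer*. The inner parameters are independent of the outer ones.

Write $\theta^M=I_MR_M$, where $I_M$ collects the inner factors and $R_M$ the outer factors. For $a\in A$, the same splitting gives $\theta_a=\phi_a\,\theta(A)$, where $\phi_a$ is the product of the last $n-t$ factors. Therefore,

$$O_M(a,b)=\frac{E[\phi_aI_M]\;E[\theta(A)R_M]}{E[\phi_bI_M]\;E[\theta(A)R_M]}=\frac{E[\phi_aI_M]}{E[\phi_bI_M]}$$

If $c\notin A$, then $\theta_c$ has no inner factor, and so $I_{M+c}=I_M$. □

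**Lemma 3** *Let $\theta$ satisfy parameter independence for the orderings $(x_1,\ldots,x_n)$ and $(x_n,x_1,\ldots,x_{n-1})$. Then, for all $M$,*

$$O_{M+c}(a,b)=O_M(a,b)\qquad\text{whenever } a\ne c \text{ and } b\ne c\tag{3}$$

**Proof:** Arrange the cells in a table, with a row for each instance of $(x_1,\ldots,x_{n-1})$ and a column for each state of $x_n$. Lemma 2 applies to every row by the first ordering, and to every column by the second. Thus, adding $c$ preserves the odds within any row or column that does not contain $c$.

The table has at least two rows and two columns, so some cell $d$ shares neither a row nor a column with $c$. Let $a\ne c$. If the row of $a$ avoids $c$, move along it to the column of $d$, and then along that column to $d$. Otherwise the column of $a$ avoids $c$, and we move along it to the row of $d$, and then to $d$. Odds multiply along a path, so adding $c$ preserves $O_M(a,d)$. It likewise preserves $O_M(b,d)$, and hence the quotient $O_M(a,b)$. □

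### 4.2 The Urn Rule

The next step does not involve networks.

**Lemma 4** *Suppose there are at least three cells, $\theta$ is not almost surely constant, and Equation 3 holds. Then $\theta$ obeys the urn rule.*

**Proof:** Fix $M$. By Equation 3, the ratio

$$\frac{P_{M+c}(a)}{P_M(a)}=\frac{\mu(M+a+c)\,\mu(M)}{\mu(M+a)\,\mu(M+c)}$$

has the same value $\lambda_M(c)$ for all $a\ne c$. The right side is symmetric in $a$ and $c$, so $\lambda_M(c)=\lambda_M(a)$. Call the common value $\lambda_M$. Because $P_M$ and $P_{M+c}$ each sum to one,

$$P_{M+c}=\lambda_MP_M+(1-\lambda_M)\,e_c\qquad\text{for every } c\tag{4}$$

Take a cell $c$ for which $\theta_c$ is not constant. Since $\theta^M>0$, the Cauchy–Schwarz inequality gives $\mu(M+c)^2<\mu(M)\,\mu(M+c+c)$, that is, $P_{M+c}(c)>P_M(c)$. Hence $0<\lambda_M<1$, and the vector

$$W_M=\frac{\lambda_M}{1-\lambda_M}\,P_M$$

is positive. By Equation 4,

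$$P_M\propto W_M\qquad\text{and}\qquad P_{M+c}\propto W_M+e_c\quad\text{for every } c\tag{5}$$

We claim that $W_{M+c}=W_M+e_c$ for all $M$ and $c$. Both vectors are proportional to $P_{M+c}$, so it is enough to show that they agree in one coordinate. Choose distinct cells $a,b$ other than $c$. By Equation 5,

$$O_{M+a}(a,b)-O_M(a,b)=\frac{W_M(a)+1}{W_M(b)}-\frac{W_M(a)}{W_M(b)}=\frac1{W_M(b)}$$

By Equation 3, neither term on the left changes when $M$ is replaced by $M+c$. Thus $W_{M+c}(b)=W_M(b)$, which proves the claim. It follows that $P_M\propto W_M=W_0+M$. □

Combining Lemmas 3, 4, and 1, we obtain the characterization of Geiger and Heckerman for any number of variables.

**Theorem 5** *If $\theta$ is not almost surely constant and satisfies parameter independence for the orderings $(x_1,\ldots,x_n)$ and $(x_n,x_1,\ldots,x_{n-1})$, then $\theta$ obeys the urn rule and is Dirichlet.*

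A vector with a density is not constant, so this result contains HGC's Theorem 8. It also contains their Theorem 7, whose functional equation expresses our hypothesis for $n=2$ in terms of densities.

### 4.3 Arbitrary Network Structures

We can now prove the main theorem. We use HGC's assumption of positive densities only to rule out a constant $\theta$.

**Theorem 6 (BDe Metric)** *Suppose that Assumptions 1 through 5 hold, and that $\theta$ is not almost surely constant given a complete structure $B_{sc}$. Then there is a number $N'>0$ such that, in every possible structure $B_s$, each $\Theta_{ij}$ is Dirichlet with exponents*

$$N'_{ijk}=N'\,p(x_i=k,\Pi_i=j\mid B_{sc}^h)\tag{6}$$

*Moreover, for every structure $B_s$ and database $D$,*

$$p(D,B_s^h)=p(B_s^h)\prod_{i=1}^n\prod_{j=1}^{q_i}\frac{\Gamma(N'_{ij})}{\Gamma(N'_{ij}+N_{ij})}\prod_{k=1}^{r_i}\frac{\Gamma(N'_{ijk}+N_{ijk})}{\Gamma(N'_{ijk})}\tag{7}$$

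*where $N'_{ij}=\sum_kN'_{ijk}$ and $N_{ij}=\sum_kN_{ijk}$.*

**Proof:** As noted in Section 3, the complete structures share a distribution for $\theta$ that satisfies parameter independence for every ordering. By Theorem 5, it obeys the urn rule with some weights $\alpha$. Put $N'=\alpha(\Omega)$. Then $\alpha=N'P_0$, and $P_0$ is the distribution of the first case given $B_{sc}^h$.

Fix a possible structure $B_s$ and one of its parameter sets $\Theta_{ij}$. By Assumptions 3 and 5, we may find the distribution of $\Theta_{ij}$ in a complete structure whose ordering begins with $\Pi_i$ followed by $x_i$. We work in that structure.

Let $A$ be the set of cells with $\Pi_i=j$, and let $A_k$ be the subset with $x_i=k$. Then $\alpha(A_k)$ is the number $N'_{ijk}$ of Equation 6. For any count vector $M$, we have

$$\theta(A_k)=\theta_{ijk}\,\theta(A)\qquad\text{and}\qquad\theta^M=R\prod_l\theta_{ijl}^{M(A_l)}$$

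where $\theta(A)$ and $R$ are (possibly empty) products of parameters outside $\Theta_{ij}$. By the urn rule and parameter independence,

$$\frac{N'_{ijk}+M(A_k)}{N'+M(\Omega)}=P_M(A_k)=E\Big[\theta_{ijk}\prod_l\theta_{ijl}^{M(A_l)}\Big]\cdot\frac{E[R\,\theta(A)]}{\mu(M)}$$

The last fraction does not depend on $k$. Also, the sets $A_l$ are disjoint and nonempty, so the counts $M(A_l)$ can be any nonnegative integers. Hence $\Theta_{ij}$, viewed as a probability vector on the states of $x_i$, obeys the urn rule with weights $N'_{ijk}$. By Lemma 1, it is Dirichlet with these exponents.

Finally, Assumptions 1 and 2 for $B_s$ give

$$p(D\mid B_s^h)=\prod_i\prod_jE\Big[\prod_k\theta_{ijk}^{N_{ijk}}\;\Big|\;B_s^h\Big]$$

Applying Equation 1 to each factor yields Equation 7. If $B_s$ is not possible, both sides of Equation 7 are zero. □

### 4.4 A Simple Example

Return to two binary variables, and list the cells as $xy,\ x\bar y,\ \bar xy,\ \bar x\bar y$. HGC illustrate their metric with $P_0=(3,2,3,4)/12$ and $N'=12$. After the case $xy$, the prediction is $(4,2,3,4)/13$. Each unobserved cell has had its probability multiplied by $\lambda_0=12/13$, and we recover the equivalent sample size as $\lambda_0/(1-\lambda_0)=12$.

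In contrast, give the three parameter sets of $x\to y$ independent uniform priors, as the K2 metric does. Initially, $x\bar y$ and $\bar x\bar y$ each have probability $1/4$. After the case $xy$, their probabilities are $2/9$ and $1/6$, and Equation 3 fails. So no prior for $y\to x$ that satisfies parameter independence can be likelihood equivalent to this one.

### 4.5 Limits of the Theorem

Neither of our side conditions can be removed. A constant $\theta$ satisfies parameter independence for every ordering, but is not Dirichlet.

The condition $n\ge2$ must also be read into HGC's Theorems 8 and 9, although their proof describes the case $n=1$ as trivial. With one variable, there is one structure and one parameter set, so independence, modularity, and equivalence say nothing. For a binary variable, the density $\tfrac12+\theta_x$ on $(0,1)$ is positive and is not a beta density. Because the probabilities of databases are its moments, its score is not a BDe metric.

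## 5 Summary

We have proved HGC's main theorem in three steps. First, parameter independence for two orderings implies that a case in one cell preserves the odds among the other cells. Second, this invariance implies the urn rule. Third, each parameter set inherits the urn rule, and the product of the resulting moments is the BDe metric.

The derivation of Equation 7 needs only the factoring of expectations, one use of the Cauchy–Schwarz inequality, and algebra. The moments of the Dirichlet distribution, and the fact that moments determine a bounded distribution, serve only to name the prior.

## Notation

| Symbol | Meaning |
|---|---|
| $\Omega$; $a,b,c,d$ | The set of cells; individual cells |
| $\theta$ | The random vector of cell probabilities |
| $M$; $M+c$ | A count vector; the same counts with one more case in $c$ |
| $v(A)$ | The sum of the entries of $v$ over the cells in $A$ |
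| $\mu(M)$ | The moment $E[\theta^M]$ |
| $P_M$; $O_M(a,b)$ | The predictive distribution and odds after counts $M$ |
| $B_s$; $B_{sc}$; $B_s^h$ | A structure; a complete structure; the hypothesis for $B_s$ |
| $\Theta_{ij}$ | The parameters $\theta_{ijk}$ of $x_i$ given $\Pi_i=j$ |
| $N_{ijk}$; $N'_{ijk}$ | The observed count and the Dirichlet exponent for $\theta_{ijk}$ |
| $N'$ | The equivalent sample size |
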